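# Distance-Constrained Unlabeled Multi-Agent Pathfinding on Grid Maps: Within One Step of Optimal at Radius One, PSPACE-Complete Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Distance-$r$ Independent Unlabeled Multi-Agent Pathfinding*, identical agents move simultaneously on a graph, and no two may come within graph distance $r$. On general graphs, feasibility is PSPACE-complete already for $r=1$. We classify the problem on four-connected grid maps with obstacles. *(i)* For $r=1$, on every bipartite graph, a polynomial-time algorithm decides feasibility and returns a plan whose makespan exceeds the optimum by at most one. *(ii)* For $r=1$, computing the exact optimum is NP-hard on grid maps. *(iii)* For every fixed $r\ge2$, feasibility is PSPACE-complete on grid maps.

## 1 Introduction

*Multi-Agent Pathfinding (MAPF)* asks for collision-free routes for a team of agents on a graph. Its *unlabeled* version, in which any agent may take any target, models fleets of interchangeable robots. This version is unusually tractable, since network flow gives a makespan-optimal plan in polynomial time (Yu and LaValle 2013).

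Physical robots also need clearance. To model it, Suzuki, Tamura, and Okumura (2026) introduced *Distance-$r$ Independent Unlabeled MAPF* ($r$IUMAPF), where agents remain at distance greater than $r$. Feasibility is PSPACE-complete even for $r=1$ (Křišťan and Svoboda 2025). Suzuki et al. therefore developed an integer program, a kernelization, and a complete search algorithm. None of these guarantees a plan in polynomial time.

The known hardness proof, however, uses split graphs, whereas the solvers are run on grid maps (Stern et al. 2019). This leaves open whether clearance destroys the tractability of unlabeled MAPF on the maps in actual use. Related results suggest that it does. If agents move one at a time, the case $r=1$ becomes Token Sliding, which is PSPACE-complete on bipartite graphs (Lokshtanov and Mouawad 2019).

We answer the question for every fixed radius. *(i)* For $r=1$, network flow solves the problem on all bipartite graphs, with makespan at most $\mathrm{OPT}+1$. No assumption is needed on the number of agents, their density, or the obstacles. *(ii)* The extra step cannot be removed on grid maps unless P = NP. *(iii)* For every fixed $r\ge2$, feasibility on grid maps is PSPACE-complete.

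| On grid maps | Feasibility | Minimum makespan |
|---|---|---|
| $r=0$ (Yu and LaValle 2013) | in P | polynomial time |
| $r=1$ (Theorems 1 and 2) | in P | $\mathrm{OPT}+1$ in polynomial time; $\mathrm{OPT}$ is NP-hard |
| fixed $r\ge2$ (Theorem 3) | PSPACE-complete | PSPACE-hard |

After definitions and related work, we give the algorithm and then the lower bounds. The appendix contains the proofs.

## 2 Preliminaries

**Notation.** Graphs $G=(V,E)$ are finite, simple, and undirected, and need not be connected. We write $\|G\|=|V|+|E|$. The open and closed neighborhoods of $X$ are $N(X)$ and $N[X]$. Distances are shortest-path distances in $G$.

A *grid map* is a finite induced subgraph of the square grid $\mathbb Z^2$, and its vertices are called *cells*. Grid maps are bipartite. We denote the sides of a bipartite graph by $V_0,V_1$ and read these indices modulo 2. An independent set is *matchable* if some matching of $G$ covers all its vertices.

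**Problem Definition.** A *configuration* $Q$ assigns a vertex $Q[i]$ to each of $n$ agents. It is *distance-$r$ independent* if any two agents are at distance at least $r+1$. An instance of $r$IUMAPF consists of $G$ and two distance-$r$ independent sets $S,T$ of size $n$. A *plan* of *makespan* $\tau$ is a sequence $[Q_0,\dots,Q_\tau]$ such that $Q_0$ occupies $S$, $Q_\tau$ occupies $T$, and:

1. $Q_t[i]\in N[Q_{t-1}[i]]$ for every agent $i$ and $1\le t\le\tau$;
2. every $Q_t$ is distance-$r$ independent.

An instance is *feasible* if it has a plan, and $\mathrm{OPT}$ is then the least makespan.

## 3 Related work

**MAPF with Clearance.** For $1$IUMAPF on grid maps, Suzuki et al. (2026) compress an instance to $O(n^3)$ vertices. This preserves feasibility but not makespan, and is followed by an exponential-time search. In geometric models, PSPACE-hardness is known for unlabeled unit squares (Solovey and Halperin 2016) and for large-agent MAPF (Zhang, Kamiyama, and Yoshiwatari 2026).

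**Flow-based Planning.** We use the time-expanded networks that Yu and LaValle (2013) applied to $r=0$. Vertex capacities cannot directly forbid two agents from being adjacent. Our main point is that half of each layer can be discarded, which removes this constraint, at a total cost of one step.

**Independent Set Reconfiguration.** Křišťan and Svoboda (2025) study $1$IUMAPF under the name $(k,1)$-Token Jumping. They also use Hall's theorem to prove reachability when longer jumps are allowed. For Token Sliding on bipartite graphs, Fox-Epstein et al. (2015) delete the tokens that can never move and bring the others to one side. Our preprocessing is an analogue for simultaneous moves, based on the decomposition of Dulmage and Mendelsohn (1958).

On planar graphs, PSPACE-completeness is known for distance-constrained tokens that move one at a time (Hoang 2022), and for ordinary independent sets when a fixed number of tokens move at once (Hirahara et al. 2025). Like these proofs, ours starts from constraint logic (Hearn and Demaine 2005). It also draws on the ideas of frozen gadgets (Bonsma and Cereceda 2009) and asynchronous edge reversals (Viglietta 2013). The added difficulty is that all agents may move together.

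## 4 Flow-Based Algorithm for $r=1$

In this section $r=1$ and $G$ is bipartite.

**Concept.** Agents on the same side of $G$ are never adjacent. If all agents change sides together at every step, it therefore suffices to keep them on distinct vertices. We first remove the agents that cannot move, and then show that the remaining agents can be synchronized in this way.

### 4.1 Frozen Agents

Let $M$ be a maximum matching in the graph formed by the edges between $S$ and $N(S)$. Let $F$ consist of the vertices of $S$ that are reachable in this graph by $M$-alternating paths from uncovered vertices of $S$, including those vertices themselves.

**Reduction rule 1.** If $F\not\subseteq T$, report that there is no plan. Otherwise replace $(G,S,T)$ by $(G-N[F],\,S\setminus F,\,T\setminus F)$.

**Lemma 1.** *The agents on $F$ never move in any plan. Consequently, Reduction rule 1 preserves feasibility and $\mathrm{OPT}$. After the rule is applied, the start set is matchable.*

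### 4.2 Synchronization

A plan $[Q_0,\dots,Q_\tau]$ is *alternating* with *phase* $p\in\{0,1\}$ if $Q_t\subseteq V_{t+p}$ for all $0<t<\tau$. The sets $S$ and $T$ may meet both sides.

In an arbitrary plan, consider the last edge that each agent has traversed. Independence forces these edges to form a matching. Each agent can thus stand at whichever end of its edge lies on the required side. It never falls more than one edge behind its original position, so the delay does not accumulate.

**Lemma 2.** *Suppose that $S$ is matchable and that a plan of makespan $\tau$ exists. Then:*

- *(a) $T$ is matchable;*
- *(b) for each phase, there is an alternating plan of makespan $\tau+1$;*
- *(c) if $S$ or $T$ lies within one side, there is an alternating plan of makespan $\tau$.*

Call an instance *balanced* if each component of $G$ contains equally many vertices of $S$ and of $T$.

**Lemma 3.** *Suppose that $S$ and $T$ are matchable and the instance is balanced. Then there is an alternating plan of makespan $2n+D\le2|V|$, where $D$ is the largest diameter of a component.*

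### 4.3 The Planner

**Algorithm.** For $\tau\ge1$, define a network $H(\tau,p)$ with layers $0,\dots,\tau$. Layer $0$ is a copy of $S$, layer $\tau$ is a copy of $T$, and every other layer $t$ is a copy of $V_{t+p}$. There is an arc from $(u,t)$ to $(v,t+1)$ whenever $v\in N[u]$.

Each layer is an independent set of $G$. Hence alternating plans of makespan $\tau$ and phase $p$ correspond exactly to families of $n$ vertex-disjoint paths from the first layer to the last.

> **Algorithm 1**
>
> 1. Apply Reduction rule 1, and let $n$ count the remaining agents.
> 2. If $T$ is not matchable or the instance is not balanced, report that there is no plan.
> 3. If $S=T$, return the plan of makespan 0.
> 4. By binary search, find the least $\tau\in\{1,\dots,2|V|\}$ for which $H(\tau,0)$ or $H(\tau,1)$ has $n$ disjoint paths.
> 5. Return these paths, with the agents on $F$ standing still.

**Theoretical analysis.** The three lemmas give our main result.

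**Theorem 1.** *On bipartite graphs, feasibility of $1$IUMAPF can be decided in $O(\|G\|\sqrt{|V|})$ time. For a feasible instance, Algorithm 1 returns a plan of makespan at most*
$$\min\{\mathrm{OPT}+1,\ 2|V|\}$$
*in $O(n|V|\,\|G\|\log|V|)$ time. The plan is optimal if $S$ or $T$ lies within one side of the bipartition.*

## 5 Hardness on Grid Maps

**Exact makespan.** When agents start on both sides, two shortest routes can interfere by passing adjacent cells at the same time. Without a spare step, choosing among the routes encodes satisfiability.

**Theorem 2.** *Given an instance of $1$IUMAPF on a grid map and an integer $\tau$, it is NP-complete to decide whether $\mathrm{OPT}\le\tau$.*

**Larger radii.** For $r\ge2$, two agents can constrain each other across a cell that neither may enter. A pair of frozen agents creates such a cell. We use these cells to confine agents to short tracks, and link the tracks by chains of agents that push one another. The tracks then simulate constraint logic in a way that simultaneous moves cannot bypass.

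**Theorem 3.** *For every fixed $r\ge2$, feasibility of $r$IUMAPF is PSPACE-complete on grid maps.*

## 6 Conclusion

On grid maps, forbidding adjacent agents keeps unlabeled MAPF solvable by network flow, up to one step of makespan. Every larger fixed radius makes feasibility PSPACE-complete. Our plans keep agents moving where other plans would wait, and we give no guarantee on total travel distance. Reducing the number of moves while retaining the makespan guarantee is left open.

# Appendix

## A Proofs for Section 4

**Proof of Lemma 1.** Every $y\in N(F)$ is reachable by an alternating path from an uncovered vertex of $S$. Since $M$ is maximum, $y$ is covered, and its partner belongs to $F$. All vertices of $S\setminus F$ are covered, and their partners therefore lie outside $N[F]$. This proves the last assertion.

Let $Y\subseteq N(F)$ be nonempty. Follow an alternating path from an uncovered vertex of $S$ until it first meets $Y$. The preceding vertex lies in $N(Y)\cap F$. It is either uncovered or matched to an earlier vertex of the path, so it is not the partner of a vertex of $Y$. Counting it together with the partners of $Y$ gives
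$$|N(Y)\cap F|>|Y|. \tag{1}$$

Suppose that an agent on $F$ moves, and consider the first step in which this happens. Let $Y\subseteq N(F)$ be the set of destinations of the agents that leave $F$ in this step. Exactly $|Y|$ of them leave. By independence, however, every agent on $N(Y)\cap F$ must leave, contradicting (1).

Thus $F\subseteq T$ is necessary, and no other agent ever enters $N[F]$. When $F\subseteq T$, removing or restoring the stationary agents converts plans between the two instances without changing the makespan. ∎

**Proof of Lemma 2.** Let $[Q_0,\dots,Q_\tau]$ be a plan. Let $b_0(i)$ be the partner of $Q_0[i]$ in a matching that covers $S$. For $t\ge1$, put
$$b_t(i)=\begin{cases}Q_{t-1}[i]&\text{if }Q_t[i]\ne Q_{t-1}[i],\\ b_{t-1}(i)&\text{otherwise.}\end{cases}$$
Then $e_t(i)=\{b_t(i),Q_t[i]\}$ is an edge of $G$.

We claim that, for each $t$, these $n$ edges are pairwise disjoint. As $Q_t$ is independent, no $b_t(i)$ lies in $Q_t$. It remains to show $b_t(i)\ne b_t(j)$ for $i\ne j$. This holds for $t=0$, and for $t\ge1$ there are three cases.

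- If both agents wait, it follows by induction.
- If both move, the two vertices are distinct positions in $Q_{t-1}$.
- If $i$ waits and $j$ moves, then $b_t(i)$ is adjacent to $Q_{t-1}[i]$, whereas $b_t(j)=Q_{t-1}[j]$ is not.

The claim follows, and the case $t=\tau$ gives (a).

Parts (b) and (c) are trivial for $\tau=0$, so let $\tau\ge1$. Fix a phase $p$, and let $R_t[i]$ be the end of $e_t(i)$ in $V_{t+p}$. By the claim, $R_t$ places the agents on distinct vertices of one side, so it is independent.

We check that $R_t[i]$ and $R_{t+1}[i]$ are adjacent. If $i$ waits, they are the two ends of the same edge. If $i$ moves from $u$ to $v$, then $e_t(i)=\{b_t(i),u\}$ and $e_{t+1}(i)=\{u,v\}$. The pair $(R_t[i],R_{t+1}[i])$ is then $(u,v)$ when $u\in V_{t+p}$, and $(b_t(i),u)$ otherwise.

Finally, $Q_0[i]$ and $R_1[i]$ both lie in $e_1(i)$, and $R_\tau[i]$ and $Q_\tau[i]$ both lie in $e_\tau(i)$. Therefore
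$$[Q_0,R_1,\dots,R_\tau,Q_\tau]$$
is an alternating plan of makespan $\tau+1$, proving (b).

If $T$ lies within one side, choose $p$ with $T\subseteq V_{\tau+p}$. Then $R_\tau=Q_\tau$, and the last step can be dropped. If $S$ lies within one side, apply this argument to the reversed plan, whose start set is matchable by (a). This proves (c). ∎

**Proof of Lemma 3.** Since $S$ is matchable, $2n\le|V|$, and hence $2n+D\le2|V|$. Put $\tau=2n+D$ and fix a phase $p$. We treat each component separately. Consider one with $n'\ge1$ agents. It contains an edge, so $D\ge1$.

Fix a matching covering $S$. For each start $s$, define its *line* in $H(\tau,p)$ as the path that begins at $(s,0)$ and alternates between the ends of the matching edge of $s$ in layers $1,\dots,\tau-1$. These lines are pairwise disjoint. Using a matching that covers $T$, define pairwise disjoint lines ending in layer $\tau$ in the same way.

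Let $X$ be a set of fewer than $n'$ network nodes. Some start $s$ and some target $s'$ in the component have lines avoiding $X$. Take a shortest path $s=v_0,\dots,v_d=s'$ in $G$, and choose $t_0\in\{1,2\}$ with $s\in V_{t_0+p}$. For $0\le j<n'$, consider
$$(v_0,t_0+2j),\ (v_1,t_0+2j+1),\ \dots,\ (v_d,t_0+2j+d).$$
Since $t_0+2j\le2n<\tau$ and $d\le D$, this is a network path from the line of $s$ to the line of $s'$. These $n'$ paths are pairwise disjoint, so one avoids $X$.

Thus $X$ does not separate the first layer from the last. Menger's theorem gives $n'$ disjoint paths. ∎

**Proof of Theorem 1.** By Lemma 1, we may work with the reduced instance, in which $S$ is matchable. Balance is clearly necessary for a plan, and matchability of $T$ is necessary by Lemma 2(a). Together they are sufficient by Lemma 3. The feasibility test needs two bipartite matchings (Hopcroft and Karp 1973) and linear-time searches.

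By Lemma 2(b), the condition in line 4 is monotone in $\tau$, so binary search applies. The value found is at most $\mathrm{OPT}+1$ by Lemma 2(b), and at most $2|V|$ by Lemma 3. If $S$ or $T$ lies within one side, it equals $\mathrm{OPT}$ by Lemma 2(c).

The search tests $O(\log|V|)$ networks of size $O(|V|\,\|G\|)$, each with at most $n$ augmenting-path computations. ∎

## B Proofs for Section 5

### B.1 Drawing on the Grid

Both reductions use a routine layout argument. A *piece* is a connected grid map with some *ports*. A port is a cell of the piece together with an axis-parallel ray leaving it. We require that the piece and its rays induce just the piece with pendant paths attached.

An *assembly* is a plane graph obtained from disjoint copies of pieces, possibly mirrored, by joining pairs of port cells with new paths called *corridors*. Each port is used at most once, and corridors leave a piece in the cyclic order of its rays.

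**Lemma 4.** *For every finite list of pieces, there is a polynomial $\ell(q)\ge q$ with the following property. Every bipartite assembly of $q$ pieces whose corridor lengths lie in $[\ell(q),2\ell(q)]$ is isomorphic to a grid map, which can be computed in polynomial time.*

*Proof.* Contract each piece to a vertex and replace each corridor by a path of three edges. The result is a simple plane graph with $O(q)$ vertices and bounded degree. Draw it with straight edges and the same cyclic orders on an $O(q)\times O(q)$ grid (de Fraysseix, Pach, and Pollack 1990). Each vertex is at distance $\Omega(1/q)$ from the edges not incident to it, and incident edges meet at angles $\Omega(1/q^2)$.

Scale the drawing by $K=cq^4$, for a large constant $c$. Around the vertices, take disjoint squares of side $\Theta(K/q)$ that meet only incident edges. Outside these squares, distinct edges are $\Omega(K/q^3)$ apart.

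Put each piece at the center of its square. Shift it by one cell if necessary, so that the checkerboard coloring agrees with a fixed 2-coloring of the assembly. Outside the squares, follow the edges by staircase paths. Inside the squares, join the staircases to the ports, or to each other at subdivision vertices. The cyclic orders agree, so these connections can be induced and mutually nonadjacent.

Every corridor now has the correct parity and length $O(Kq)$. Let $\ell(q)=\Theta(Kq)$ bound these lengths. Each corridor passes through a square that contains nothing else, namely that of one of its subdivision vertices. A meander in this square adds any even length up to $\Omega(K^2/q^2)$, which exceeds $2\ell(q)$ when $c$ is large. ∎

Below, we may assume that $q$ exceeds any fixed constant.

### B.2 Proof of Theorem 2

Membership in NP follows from the bound $2|V|$ in Theorem 1.

For hardness, we use the following result of Dahlhaus et al. (1994). Satisfiability is NP-complete for CNF formulas with a planar variable–clause incidence graph, in which each clause has two or three literals and each variable occurs twice positively and once negatively.

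**Construction.** Every cell receives an integer label. For each variable, take the piece below. Numbers denote cells, dots denote obstacles, and arrows denote ports.

```
   ^     ^
0  1  .  3  2  1  0
.  1  2  3
.  0  .  4  >
.  1  2  3
0  1
   v
```

The eight cells in the three middle rows form the *ring*. It has an upper and a lower route from label 0 to label 4. The two upward ports represent the positive occurrences of the variable, and the downward port represents its negative occurrence. Join the rightward port by a corridor to a new single-cell piece with label $\tau$.

For each clause, take a straight path with labels $\tau-4,\dots,\tau$ and three ports at its first cell. Join the ports of its literal occurrences to this cell.

Labels increase by one along each corridor, so the corridor lengths lie between $\tau-7$ and $\tau-4$. Set $\tau=\ell(q)+7$, where $q$ is the number of pieces.

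Each literal occurrence now has a *lane*, which runs outside the ring from a cell labeled 0 to its clause. One *contact edge* joins the lane to a ring cell with the same label. This cell is on the upper route for a positive literal, and on the lower route for a negative one. All other edges change the label by exactly one.

The assembly is planar, since mirroring realizes either cyclic order of the three occurrences. It is also bipartite: color the rings and their rightward corridors by the parity of the label, and the lanes and clauses by the opposite parity. By Lemma 4, it is a grid map.

Let $S$ consist of the cells labeled 0. Let $T$ contain all cells labeled $\tau$, the cell $\tau-2$ of each clause, and the cell $\tau-4$ of each clause with three literals. Both sets are independent, and $|S|=|T|$.

**From a plan to an assignment.** Suppose that $\mathrm{OPT}\le\tau$, and pad a plan to makespan $\tau$. An agent that ends on label $\tau$ must be on label $t$ at every time $t$. In particular, it uses no contact edge.

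The agent reaching the target of a variable therefore follows one of the two routes of its ring without waiting. Set the variable to true if and only if it takes the lower route. Likewise, the agent reaching the last cell of a clause follows one of that clause's lanes without waiting. If the corresponding literal were false, these two agents would occupy the ends of a contact edge at the same time. Hence every clause is satisfied.

**From an assignment to a plan.** Send each ring agent to its target without waiting, along the lower route if its variable is true and the upper route otherwise. In each clause, send the agent of one true literal without waiting. A second agent of the clause waits two steps at its start, and a third, if present, waits four. After that they advance at every step. At time $\tau$, the agents occupy $T$.

Two agents of the same clause have labels differing by at least two, unless one is still at its start. That start has no neighbor outside its own lane, so the two agents never conflict. The ends of a contact edge could be occupied together only if the lane agent were undelayed and its literal were false. This does not occur, so the plan is valid. ∎

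### B.3 Track Systems

Fix $r\ge2$. Put $m=1$ if $r$ is even and $m=2$ if $r$ is odd. Then
$$m<r\qquad\text{and}\qquad 2m\le r+1. \tag{2}$$

A *track* is a path whose length is a multiple of $m$. Its *stations* are the vertices at distances $0,m,2m,\dots$ from an end. A *track system* consists of disjoint tracks and a set of *conflicts*, each a pair of stations on different tracks.

A *position* $x$ puts one agent on each track. For a station $u$, let $d_x(u)$ be its distance to the agent on its track. The position is *legal* if
$$d_x(u)+d_x(v)\ge m\quad\text{for every conflict }\{u,v\}.$$
In one step, all agents may move by at most one edge. Reachability refers to sequences of legal positions.

**Lemma 5.** *Reachability between two legal positions is PSPACE-hard. This holds for systems that are given with a plane drawing, with conflicts drawn as edges, and in which each track has one of these types:*

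- *(a) two stations, with one conflict at the first and two at the second;*
- *(b) three stations, with at most one conflict at each end and at most one on each side of the middle station;*
- *(c) five stations with one conflict each, where the conflicts at the inner stations leave on the same side.*

*Proof.* We reduce from nondeterministic constraint logic. Its input is a plane cubic multigraph with two kinds of vertices. An AND vertex has one heavy and two light edges. It is satisfied if the heavy edge points into it or both light edges do. An OR vertex is satisfied if some edge points into it. An orientation is *valid* if it satisfies every vertex.

It is PSPACE-complete to decide whether one valid orientation can be turned into another by single edge reversals that preserve validity. This remains true when each OR vertex is *protected*, meaning that two designated edges never point into it together in a reachable orientation (Hearn and Demaine 2005, Theorem 11 of the arXiv version). We treat the two ends of a loop as separate incidences. Each loop is given the same direction in both orientations and never needs to be reversed.

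**Construction.** For each edge $e=vw$, create a track with stations $o_{e,v},c_e,o_{e,w}$, in this order. An agent at $o_{e,v}$ means that $e$ points out of $v$.

Let $Z$ be a subpath of another track, with stations as its ends. To *attach $(e,v)$ to $Z$* is to add conflicts between $o_{e,v}$ and all stations of $Z$, and between $c_e$ and both ends of $Z$. We make the following attachments.

- At an AND vertex $v$ with heavy edge $e$, attach $(f,v)$ to the subpath from $c_e$ to $o_{e,v}$, for both light edges $f$. The same conflicts also attach $(e,v)$ to the subpath from $c_f$ to $o_{f,v}$.
- At an OR vertex $v$, name the edges $e_1,e_2,e_3$ so that $e_1,e_3$ are the designated pair. Create a *selector* track with stations $z_1,\dots,z_5$. Let $Z_1,Z_2,Z_3$ be its subpaths from $z_1$ to $z_2$, from $z_2$ to $z_4$, and from $z_4$ to $z_5$. Attach $(e_i,v)$ to $Z_i$.

A position *encodes* a valid orientation if each edge agent is at the corresponding end of its track, and each selector agent is at $z_{2i-1}$ for some inward edge $e_i$. Such a position is legal. Choose encodings of the two given orientations as the initial and final positions.

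**From reversals to moves.** Suppose that one agent moves between consecutive stations while all others rest on stations. If the first and last positions are legal, so is any intermediate one.

When $e_2$ and $e_i$ both point inward, for $i\in\{1,3\}$, the selector can travel between $z_3$ and $z_{2i-1}$. Since the vertex is protected, all encodings of one reachable orientation are thus mutually reachable.

Now suppose that $e$ points into $v$ and is to be reversed. If $v$ is an OR vertex, first move its selector to another inward edge, which exists because the reversal preserves validity. Either end of the track of $e$ now gives an encoding of a valid orientation. The middle station gives a legal position too, because every station in conflict with $c_e$ is in conflict with one of the ends. So the agent of $e$ can cross its track.

**From moves to reversals.** Consider any sequence of legal positions from the initial encoding. At each time, let $e$ point out of $v$ if $o_{e,v}$ is the end of its track visited most recently, including the present time.

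*Claim. If $(e,v)$ is attached to $Z$ and there is an agent on $Z$, then $e$ points into $v$.*

Consider the beginning of that agent's current stay on $Z$. If it is time 0, then $e$ points into $v$ by the definition of an encoding. Otherwise the agent is at an end of $Z$, which conflicts with both $o_{e,v}$ and $c_e$. The agent of $e$ is then at distance at least $m$ from both, so it is at the opposite end of its track. Throughout the stay, the agent on $Z$ is at distance less than $m$ from some station of $Z$. The agent of $e$ therefore cannot visit $o_{e,v}$, which proves the claim.

We show by induction that, in every step, each vertex $v$ is satisfied by the edges that point into it both before and after the step.

If $v$ is an OR vertex, the two positions of its selector lie in a common $Z_i$, and the claim applies.

If $v$ is an AND vertex, consider its heavy edge and one light edge. One of the two, say $h$, points inward before the step. If $h$ points outward afterwards, its agent has just arrived at $o_{h,v}$. This agent is then on the subpath from $c_h$ to $o_{h,v}$ at both times, so by the claim the other edge points inward at both times. Hence either the heavy edge stays inward or both light edges do.

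The edges that change direction in a step can therefore be reversed one at a time while preserving validity.

**Planarity and types.** An attachment forms a subdivided wheel, with hub $o_{e,v}$ and a rim consisting of $Z$ and $c_e$. At an AND vertex, draw the two wheels on opposite sides of $Z$. At an OR vertex, draw the three wheels on the same side of the selector. In both cases the three stations $c_e$ lie on the outer face, and mirroring gives either cyclic order. Gluing these drawings at the stations $c_e$ gives a plane drawing of the system.

It remains to reduce the number of conflicts at a station $u$. Replace two consecutive conflicts $\{u,v\},\{u,w\}$ by a new track with stations $a,b$ and conflicts $\{u,a\},\{b,v\},\{b,w\}$. Since $d_x(a)+d_x(b)=m$, the new constraints imply the old ones. Conversely, a legal position of the old system extends by putting the new agent at distance $\max\{0,m-d_x(u)\}$ from $a$. This distance changes by at most one per step.

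The replacement thus preserves reachability and planarity. Apply it repeatedly at each end of an original track, and on each side of each inner station. The original tracks then have types (b) and (c), and the new ones have type (a). ∎

### B.4 From Tracks to Agents

Given a system as in Lemma 5, we build a graph $G$ containing its tracks.

**Wires and guards.** Replace each conflict $\{u,v\}$ by a path from $u$ to $v$, called a *wire*, of length
$$L=(k+1)(r+1)-m,\qquad k\ge1.$$
Mark two inner vertices of the wire as *roots*. The one nearer to $u$ is at distance $j(r+1)+1$ from $u$ along the wire, and the other is at distance $j'(r+1)+1$ from $v$.

The integers $k,j,j'$ may depend on the wire and are chosen in Section B.5. We impose one condition now: when $r=3$, the wire at the middle station of a type (c) track has its first root adjacent to that station.

Attach a *guard* to each root. The guard consists of a path of length $r$ from the root to a leaf $g$, and a second path of length $r$ from the neighbor of $g$ to a leaf $g'$. The two leaves are at distance $r+1$. The only vertex outside the guard within distance $r$ of a leaf is the root.

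**Configurations.** A legal position $x$ defines a configuration $Q(x)$ of $G$. Place the track agents according to $x$, and put an agent on both leaves of every guard. On the wire from $u$ to $v$, place $k$ agents at the following distances from $u$:
$$i(r+1)-\delta\quad(1\le i\le k),\qquad\text{where }\delta=\min\{m,d_x(u)\}.$$

**Lemma 6.** *For every legal position $x$, the configuration $Q(x)$ is distance-$r$ independent. A legal position $y$ is reachable from $x$ if and only if there is a plan from $Q(x)$ to $Q(y)$.*

*Proof.* **Independence.** Along a wire, the distances of its agents from the two ends are congruent to $-\delta$ and $\delta-m$ modulo $r+1$. By (2), neither residue is 1. Hence no root is occupied, and the guard agents have no conflicts.

Take a closest pair among the other agents, and a shortest path between them. The path has no agent in its interior, so it is of one of three kinds.

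- It joins consecutive agents along a wire, and has length $r+1$.
- It joins two wire agents through a track, and has length at least $2(r+1-m)\ge r+1$.
- It joins a track agent to the nearest agent on an incident wire. Its length is $d_x(u)+r+1-\delta$ or $d_x(v)+r+1-m+\delta$. Both are at least $r+1$, by the choice of $\delta$ and the legality of $x$.

**From positions to plans.** A step of the track system changes each $\delta$ by at most one. Applying $Q$ to a sequence of legal positions therefore gives a plan.

**From plans to positions.** Consider a plan starting at $Q(x)$. The agents of a guard never move, because moving either or both would bring them within distance $r$. So no root is ever occupied.

A *stub* at a station consists of the vertices strictly between that station and the first root on an incident wire. A stub with $j(r+1)$ vertices holds at most $j$ agents. Call it *full* if it holds exactly $j$. Initially all stubs are full.

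No agent can step into a full stub. Another agent would have to leave through the same edge in the same step, and the two would have been adjacent.

Fix a track $P$, name its ends left and right, and let $a$ be the agent initially on it. Call a station *central* if it is within distance $r$ of both ends of $P$. A noncentral station within distance $m$ of the left end is a *left* station, and *right* stations are defined symmetrically. The only station in none of these classes is the middle of a type (c) track when $r=3$. Its neighbor on the wire is a root, so no agent enters or leaves $P$ there.

We prove the following invariant.

1. Agent $a$ is on $P$, and all stubs at central stations are full.
2. The number of agents on $P$ to the left of $a$ equals the total number missing from the stubs at left stations. The same holds on the right.

The invariant implies:
$$\text{if $a$ is at distance less than $m$ from a station, all stubs there are full.} \tag{3}$$
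Indeed, if a stub at a left station is not full, some agent is on $P$ to the left of $a$. Then $a$ is at distance at least $r+1\ge2m$ from the left end, and hence at least $m$ from every left station. The right side is symmetric.

The invariant holds initially. Assume that it holds before a step. By (3), agent $a$ cannot enter a stub, so it stays on $P$. Other agents that stay on $P$ remain on the same side of $a$, since their distance from it is at least three.

Neither before nor after the step can another agent occupy a central station, so the stubs there remain full. At both times, another agent at a left station must be to the left of $a$; otherwise the two would be within distance $m$. Every exchange between $P$ and a stub at a left station thus changes the two quantities in item 2 equally. The right side is symmetric, and the invariant follows.

The original track agents consequently define a position $x'$ at every time. To see that $x'$ is legal, consider a conflict $\{u,v\}$. We may assume $d_{x'}(u),d_{x'}(v)<m$. By (3), both stubs of its wire are full. The agents between the two roots cannot leave, so the interior of the wire holds $k$ agents. The path through the wire between the two track agents thus contains $k+2$ agents, and
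$$d_{x'}(u)+L+d_{x'}(v)\ge(k+1)(r+1).$$
This is exactly $d_{x'}(u)+d_{x'}(v)\ge m$.

Finally, $Q(y)$ has exactly one agent on each track. A plan ending there therefore yields a sequence of legal positions ending at $y$. ∎

### B.5 Proof of Theorem 3

A plan can be guessed one configuration at a time, so the problem is in PSPACE by Savitch's theorem. By Lemmas 5 and 6, it remains to choose $k,j,j'$ so that $G$ is a grid map of polynomial size.

We use the following pieces. Consecutive stations are joined by straight paths, and the two paths of each guard are straight.

- **Type (b).** The stations are $(-m,0),(0,0),(m,0)$. The first has a leftward port, the second has upward and downward ports, and the third has a rightward port.
- **Type (a).** Take the part of the previous piece from $(-m,0)$ to $(0,0)$, with its three ports.
- **Type (c), for $r\ne3$.** The stations are $(-m,-m),(-m,0),(0,0),(m,0),(m,-m)$. Their ports point down, left, up, right, and down, respectively.
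- **Type (c), for $r=3$.** The stations are $(-4,0),(-2,0),(0,0),(0,-2),(0,-4)$. The four stations other than the middle one have ports pointing left, up, right, and down, respectively. The piece also contains the root $(0,1)$, with an upward port, and its guard, with $g=(3,1)$ and $g'=(2,4)$.
- **All other guards.** The root is $(0,0)$, with leftward and downward ports. The leaves are $g=(0,r)$ and $g'=(r,r-1)$.

For fixed $r$, this is a finite list. The plane drawing from Lemma 5 makes $G$ an assembly of these pieces, and their number $q$ does not depend on the wire lengths. The corridors have lengths of the forms
$$j(r+1)+1,\qquad j'(r+1)+1,\qquad (k+1-j-j')(r+1)-m-2.$$
A root inside the special piece for $r=3$ has $j=0$ or $j'=0$ and needs no corridor to its station. Choose the remaining values of $j,j'$, and then $k$, so that all corridor lengths lie in $[\ell(q),2\ell(q)]$. This is possible with either parity of $k$.

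If $r$ is odd, all wires have even length and consecutive stations are two apart, so $G$ is bipartite. If $r$ is even, changing $k$ by one changes the parity of $L$. We then fix a 2-coloring of each track and choose the parity of each $k$ so that the colorings extend to $G$.

In both cases, Lemma 4 draws $G$ as a grid map in polynomial time. ∎
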